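# Tight Convergence Bounds for the Inverse Hessian in Semi-discrete Entropic Optimal Transport with a Log-concave Source

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hessian of the dual of semi-discrete entropic optimal transport is a dense graph Laplacian. When the regularization $\varepsilon$ vanishes, it becomes the Laplacian of the Laguerre diagram. We ask how far apart these two matrices are. For the quadratic cost and a log-concave source on $\mathbb R^d$, we prove that the inverse of the Hessian at the optimum, acting on $L^2$ of the target, is a Lipschitz function of $\varepsilon\in[0,\infty)$. The Lipschitz constant is $O(\ell\min(\sqrt d,\ell))$, where $\ell=1+\log(1/\underline\mu)$ and $\underline\mu$ is the smallest target weight. The positions of the target points play no role. If the source is moreover bounded above and below on a compact support, the error is $O(\varepsilon\log(1/\varepsilon))$ uniformly over all targets in a compact set, discrete or not. In each fixed dimension $d\ge2$, both bounds have the optimal worst-case order, logarithm included.

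## 1 Introduction

Given probability measures $\rho,\mu$ on $\mathbb R^d$ and $\varepsilon\ge0$, consider quadratic optimal transport with an entropic penalty:

$$\min_{\pi\in\Pi(\rho,\mu)}\int\tfrac12\|x-y\|^2\,d\pi(x,y)+\varepsilon\,\mathrm{KL}(\pi|\rho\otimes\mu).\tag{$P_\varepsilon$}$$

Most comparisons between $(P_\varepsilon)$ and $(P_0)$ concern costs, plans or potentials. We compare the Hessians of the dual problems. The Hessian determines the response of the potentials to a change of $\mu$, the linear systems of Newton's method, and the asymptotic speed of Sinkhorn's algorithm.

**In the continuous setting**, its limit is expected to be a linearized Monge–Ampère operator. For smooth data, Berman (2020) relates Sinkhorn's iterations to a parabolic Monge–Ampère equation, and Mulcahy and Pal (2026) approximate the entropic plan by a diffusion. Wormell and Reich (2021) obtain rates of spectral convergence when $\rho=\mu$ is smooth.

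**In the semi-discrete setting**, where $\rho$ has a density and $\mu$ has $N$ atoms, Altschuler et al. (2022) and Delalande (2022) found rates for the costs and potentials. Delalande follows the ODE satisfied by the potentials, as Cominetti and San Martín (1994) did for linear programs; see also Cances et al. (2026). His constants are polynomial in $N$, and they blow up when target points come close or nearly align. One of his estimates is free of this defect. Writing $G^\varepsilon$ for the inverse Hessian on $L^2(\mu)$, it reads

$$G^\varepsilon\preceq(C+\varepsilon)\,\mathrm{Id},\tag{1}$$

where $C$ depends only on the sizes of the supports and on bounds for the density. At $\varepsilon=0$ it matches an estimate of Delalande and Mérigot (2023). Chizat et al. (2024) sharpened estimates of this kind in order to study Sinkhorn's algorithm.

Inequality (1) bounds one eigenvalue from one side, and it does not compare the two problems with each other. Its form nevertheless suggests a question.

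> *Is the constant "$C+\varepsilon$" the trace of a relation $G^\varepsilon=G^0+O(\varepsilon)$ between the operators themselves, valid whatever the positions of the target points?*

For log-concave sources, we show that the answer is yes up to a logarithmic factor in fixed dimension, and that this factor is necessary. We know of no earlier comparison of the two Hessians that is uniform in the geometry of the target.

Section 2 states the results. Section 3 reduces the main bound to the control of two terms, which occupies Sections 4 to 6. Section 7 gives the example showing tightness.

## 2 Convergence Bounds for the Inverse Hessian

### 2.1 The Semi-discrete Problem and its Hessian

**Assumption 1.** *The source $\rho=e^{-V}$ is a log-concave probability density on $\mathbb R^d$. Its support $\mathcal X$ may be unbounded.*

Let $\mu=\sum_{i=1}^N\mu_i\delta_{y_i}$, with $N\ge2$ distinct points and $\underline\mu=\min_i\mu_i>0$. Kantorovich's functional is

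$$\mathcal K^\varepsilon(\psi)=\int\varepsilon\log\sum_ie^{(\langle x|y_i\rangle-\psi_i)/\varepsilon}\,d\rho(x),\qquad\mathcal K^0(\psi)=\int\max_i(\langle x|y_i\rangle-\psi_i)\,d\rho(x).$$

The dual of $(P_\varepsilon)$ amounts to minimizing $\mathcal K^\varepsilon(\psi)+\langle\psi|\mu\rangle$ over $(\mathbb 1_N)^\perp$. It has a unique solution $\psi^\varepsilon$. For $\varepsilon>0$, put

$$\pi_i(x)=\frac{e^{(\langle x|y_i\rangle-\psi^\varepsilon_i)/\varepsilon}}{\sum_je^{(\langle x|y_j\rangle-\psi^\varepsilon_j)/\varepsilon}},\qquad k_i=\frac{\pi_i}{\mu_i}.$$

The first-order condition is $\int k_i\,d\rho=1$, and $k_i(x)$ is the density of the optimal plan with respect to $\rho\otimes\mu$. For $\varepsilon=0$, the Laguerre cell $\mathrm{Lag}_i$ is the set where $\langle x|y_j\rangle-\psi^0_j$ is maximal for $j=i$. It has mass $\mu_i$.

The Hessian $H^\varepsilon=\nabla^2\mathcal K^\varepsilon(\psi^\varepsilon)$ satisfies $\langle v|H^\varepsilon v\rangle=\sum_{i<j}c^\varepsilon_{ij}(v_i-v_j)^2$, with

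$$c^\varepsilon_{ij}=\frac1\varepsilon\int\pi_i\pi_j\,d\rho\quad(\varepsilon>0),\qquad c^0_{ij}=\frac1{\|y_i-y_j\|}\int_{\mathrm{Lag}_i\cap\mathrm{Lag}_j}\rho\,d\mathcal H^{d-1}.$$

For $\varepsilon=0$ this is the formula of Kitagawa et al. (2019), which we take as the definition of $H^0$.

The operator $L^\varepsilon=\mathrm{diag}(\mu)^{-1}H^\varepsilon$ is self-adjoint on $L^2(\mu)$, and its kernel consists of the constants. Our object is

$$G^\varepsilon=(L^\varepsilon)^{-1}\quad\text{on}\quad L^2_0(\mu)=\Big\{g:\sum_i\mu_ig_i=0\Big\}.$$

For $\varepsilon>0$ we have $\varepsilon L^\varepsilon=\mathrm{Id}-P^\varepsilon$, where $P^\varepsilon$ is the Markov operator with kernel $\int k_ik_j\,d\rho$ with respect to $\mu$. It is the linearization of a Sinkhorn iteration at its fixed point. Since $P^\varepsilon\succeq0$, we have $G^\varepsilon\succeq\varepsilon\,\mathrm{Id}$.

**Notation.** The norm and scalar product of $L^2(\mu)$ are $\|\cdot\|_\mu$ and $\langle\cdot|\cdot\rangle_\mu$. The operator norm on $L^2_0(\mu)$ is $\|\cdot\|_{\rm op}$. A dot denotes a derivative in $\varepsilon$, and $\operatorname{osc}v=\max_iv_i-\min_iv_i$.

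### 2.2 Non-asymptotic Behavior of the Inverse Hessian

For $\varepsilon>0$, let

$$\mathcal N_\varepsilon=\max_i\sup_{\mathcal X}k_i\in[1,1/\underline\mu],\qquad\ell_\varepsilon=1+\log\mathcal N_\varepsilon.$$

**Theorem 2.1.** *Under Assumption 1, for every $\varepsilon>0$,*

$$\boxed{\ \|\dot G^\varepsilon\|_{\rm op}\le240\,\ell_\varepsilon\min(\sqrt d,\ell_\varepsilon).\ }$$

Appendix A.2 shows that $G^\varepsilon\to G^0$ as $\varepsilon\to0$. Integrating the theorem therefore gives the first claim below. The second follows from the min-max principle, and the third from $G^\varepsilon\succeq\varepsilon\,\mathrm{Id}$.

**Corollary 2.2.** *Under Assumption 1, let $\ell=1+\log(1/\underline\mu)$ and $\Lambda=240\,\ell\min(\sqrt d,\ell)$. Let $\lambda_1^\varepsilon\le\dots\le\lambda^\varepsilon_{N-1}$ be the nonzero eigenvalues of $L^\varepsilon$. For all $\varepsilon,\varepsilon'\ge0$:*

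1. $\|G^\varepsilon-G^{\varepsilon'}\|_{\rm op}\le\Lambda|\varepsilon-\varepsilon'|$;
2. $|1/\lambda_j^\varepsilon-1/\lambda_j^0|\le\Lambda\varepsilon$ *for every $j$;*
3. $G^\varepsilon\preceq G^0+\Lambda\varepsilon\,\mathrm{Id}\preceq(1+2\Lambda)\,G^\varepsilon$.

**Remark 2.1 (Constants).** For equal weights, $\Lambda=O(\log N)$ in fixed dimension and $\Lambda=O(\log^2N)$ uniformly in the dimension. No diameter, separation, angle or density bound enters. We have not optimized the factor 240.

**Remark 2.2 (Sinkhorn, Newton and $\varepsilon$-scaling).** The relaxation time of the linearized Sinkhorn iteration is $1/(\varepsilon\lambda_1^\varepsilon)$. By claim 2, it equals $1/(\varepsilon\lambda^0_1)$ up to an additive error $\Lambda$.

By claim 3, the single matrix $G^0$, shifted by $\Lambda\varepsilon$, preconditions $L^\varepsilon$ to condition number at most $1+2\Lambda$, for every $\varepsilon$. In the plane, applying $G^0$ means solving a Laplacian system on a planar graph.

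Along an $\varepsilon$-scaling schedule, claim 1 gives $\frac12G^\varepsilon\preceq G^{\varepsilon'}\preceq\frac32G^\varepsilon$ whenever $|\varepsilon-\varepsilon'|\le\varepsilon/(2\Lambda)$.

**Remark 2.3 (Role of log-concavity).** Hölder continuity and positivity of the density, as assumed by Delalande (2022), would not suffice. Take $\rho\propto1+|x|^\alpha$ on $[-1,1]$ with $0<\alpha<1$, and $\mu=\frac12(\delta_{-1/2}+\delta_{1/2})$. Then $c_{12}^\varepsilon=\int\rho(\varepsilon t)e^t(1+e^t)^{-2}dt$, so $\|G^\varepsilon-G^0\|_{\rm op}$ is of order $\varepsilon^\alpha$.

### 2.3 Bounds that are Uniform in the Target

Theorem 2.1 remains informative as $N\to\infty$. For any compactly supported $\mu$ and $\varepsilon>0$, let $k$ be the density of the optimal plan with respect to $\rho\otimes\mu$. Let $P^\varepsilon$ have kernel $\int k(x,y)k(x,y')\,d\rho(x)$, and put $G^\varepsilon=\varepsilon(\mathrm{Id}-P^\varepsilon)^{-1}$ on $L^2_0(\mu)$.

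**Theorem 2.3.** *Let $\rho$ satisfy Assumption 1, with $\mathcal X$ compact and $0<m_\rho\le\rho\le M_\rho$ on $\mathcal X$. Let $\mu$ be any probability measure on a compact set $\mathcal Y$, and let $D=\operatorname{diam}(\mathcal X)\operatorname{diam}(\mathcal Y)$. There is a compact operator $G^0$ on $L^2_0(\mu)$ such that, for all $\varepsilon>0$,*

$$\|G^\varepsilon-G^0\|_{\rm op}\le\omega(\varepsilon):=240\sqrt d\;\varepsilon\Big(d+2+\log\frac{M_\rho}{m_\rho}+d\log\Big(1+\frac D\varepsilon\Big)\Big).$$

*For every bounded $g\in L^2_0(\mu)$, the function $t\mapsto\mathrm W_2^2(\rho,(1+tg)\mu)$ is $\mathcal C^2$ on $\{|t|\,\|g\|_\infty<1\}$. Its second derivative at $0$ is $2\langle g|G^0g\rangle_\mu$.*

The proof is in Appendix A.3. For regular densities, the linearization of the Monge–Ampère equation was studied by González-Sanz and Sheng (2024). Here the target may be singular or have disconnected support.

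### 2.4 Tightness

**Theorem 2.4.** *Let $d\ge2$. There are a convex body in $\mathbb R^d$, with uniform measure $\rho$, and an integer $N_0$ with the following property. For every $N\ge N_0$, some target with $N$ atoms in the unit ball and $\underline\mu\ge1/(2N)$ satisfies*

$$\|G^\varepsilon-G^0\|_{\rm op}\ge\tfrac15\,\varepsilon\log N\qquad\text{for all }0<\varepsilon\le N^{-12}.$$

Thus in fixed dimension $d\ge2$, the order $\log(1/\underline\mu)$ in claim 1 of Corollary 2.2 is optimal. Choosing $N=\lfloor\varepsilon^{-1/12}\rfloor$ shows that the order $\varepsilon\log(1/\varepsilon)$ in Theorem 2.3 is optimal among bounds uniform in the target.

We do not know the optimal dependence on $d$, nor whether claims 2 and 3 need the logarithm.

## 3 A Governing Identity

In Sections 3 to 6 we assume that $\rho$ is *regular*: $\mathcal X$ is a convex body with smooth boundary, and $V$ is smooth on $\mathcal X$. Appendix A.1 removes this assumption from Theorems 2.1 and 3.4. We fix $\varepsilon>0$ and, in these sections, write $\mathcal N,\ell,L$ for $\mathcal N_\varepsilon,\ell_\varepsilon,L^\varepsilon$.

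Let $v\in\mathbb R^N$. Replace $\psi^\varepsilon$ by $\psi^\varepsilon+sv$ in the definition of $\pi_i$, and keep $k_i=\pi_i/\mu_i$ with $\mu_i$ fixed. Primes denote derivatives in $s$ at $s=0$, and all functions are evaluated at $s=0$ unless they are being differentiated in $s$. Put

$$U_i=-\log\pi_i,\qquad m_i(s)=\int\pi_i\,d\rho,\qquad\mathcal I(s)=\int\sum_i\pi_i\log k_i\,d\rho.$$

Let $\mathbb E_i$ denote expectation under $k_i\rho$, and let $g=Lv$. Direct computation gives

$$U_i'=\frac1\varepsilon\Big(v_i-\sum_j\pi_jv_j\Big),\qquad\sum_i\pi_iU_i'=0,\qquad\mathbb E_iU_i'=g_i,\qquad m_i'=-\mu_ig_i.$$

The map $\varepsilon\mapsto\psi^\varepsilon$ is smooth by the implicit function theorem. Set

$$\beta_i=\dot\psi^\varepsilon_i+\log\mu_i.$$

**Proposition 3.1.** *For every $v$, with $g=Lv$,*

$$\langle\beta|g\rangle_\mu=-\sum_i\mu_i\,\mathbb E_i[U_i'\log k_i],\tag{2}$$

$$\langle g|\dot G^\varepsilon g\rangle_\mu=\mathcal I''+\sum_i\beta_im_i''.\tag{3}$$

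*Proof.* We have $\partial_\varepsilon\mathcal K^\varepsilon=\int\sum_i\pi_iU_i\,d\rho$ and $\nabla\mathcal K^\varepsilon=-m$. Hence

$$\frac d{d\varepsilon}\mathcal K^\varepsilon(\psi^\varepsilon+sv)=-\mathcal I(s)-\sum_i\beta_im_i(s).$$

The first $s$-derivative of the left side vanishes, because $\nabla\mathcal K^\varepsilon(\psi^\varepsilon)=-\mu$ for all $\varepsilon$. So $\langle\beta|g\rangle_\mu=\mathcal I'$, which is (2). The second $s$-derivative of the left side is $\langle v|\dot H^\varepsilon v\rangle$. Since $\dot G^\varepsilon=-G^\varepsilon\dot L^\varepsilon G^\varepsilon$, it equals $-\langle g|\dot G^\varepsilon g\rangle_\mu$. ∎

Identity (2) is Delalande's ODE in weak form, and (3) is its analogue for the Hessian. We need to bound the right side of (3) by $\|Lv\|_\mu^2$, with no negative power of $\varepsilon$. The next three results do this.

**Proposition 3.2.** *There are numbers $E_i\ge0$ such that $m_i''=\mu_i(g_i^2-E_i)$ and $\sum_i\mu_iE_i=\|g\|_\mu^2$.*

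**Theorem 3.3.** $|\mathcal I''|\le26\,\ell\,\|g\|_\mu^2$.

**Theorem 3.4.** $\operatorname{osc}\beta\le212\,\ell\min(\sqrt d,\ell)$.

*Proof of Theorem 2.1.* By Proposition 3.2, $m''$ is the difference of two nonnegative measures of mass $\|g\|_\mu^2$. Hence $|\sum_i\beta_im_i''|\le\|g\|_\mu^2\operatorname{osc}\beta$. Insert this and Theorems 3.3 and 3.4 into (3). The conclusion follows because $\dot G^\varepsilon$ is self-adjoint and $g$ ranges over $L^2_0(\mu)$. ∎

## 4 Second Variation of the Cell Masses

The proof of (1) applies the Prékopa–Leindler inequality once, to a global functional. We apply it to each cell separately and keep the remainder. The remainder formula is a version of the one of Ball, Barthe and Naor (2003).

**Lemma 4.1.** *Let $\Psi(x,s)$ be smooth, $Z(s)=\int_{\mathcal X}e^{-\Psi}dx$ and $\mathcal Lf=\Delta f-\langle\nabla\Psi|\nabla f\rangle$. Let $f$ be smooth on $\mathcal X$ with zero normal derivative. Then*

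$$Z''=\int_{\mathcal X}(\mathcal Lf-\Psi')^2e^{-\Psi}dx-\int_{\mathcal X}e^{-\Psi}d\nu,$$

*where*

$$\nu=\big(\|\nabla^2f\|_{\rm HS}^2+\nabla^2_{x,s}\Psi[(\nabla f,1),(\nabla f,1)]\big)\,dx+\mathrm{II}(\nabla f,\nabla f)\,\mathcal H^{d-1}|_{\partial\mathcal X}$$

*and $\mathrm{II}\succeq0$ is the second fundamental form of $\partial\mathcal X$.*

*Proof.* The weighted Reilly formula with Neumann conditions (Kolesnikov and Milman, 2017) states that

$$\int(\mathcal Lf)^2e^{-\Psi}=\int\big(\|\nabla^2f\|^2_{\rm HS}+\langle\nabla f|\nabla^2\Psi\,\nabla f\rangle\big)e^{-\Psi}+\int_{\partial\mathcal X}\mathrm{II}(\nabla f,\nabla f)\,e^{-\Psi}.$$

Integrating the mixed term $2\langle\nabla\Psi'|\nabla f\rangle$ of $\nu$ by parts, we obtain

$$\int e^{-\Psi}d\nu=\int\big((\mathcal Lf)^2-2\Psi'\mathcal Lf+\Psi''\big)e^{-\Psi}.$$

Add $Z''=\int(\Psi'^2-\Psi'')e^{-\Psi}$. ∎

*Proof of Proposition 3.2.* Each $U_i$ is a log-sum-exp of affine functions of $(x,s)$. Its Hessian in the direction $(\zeta,1)$ does not depend on $i$ and equals

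$$\sigma(x,\zeta)=\sum_j\pi_j\big(U_j'+\langle\zeta|\nabla U_j\rangle\big)^2.$$

Take $\Psi=V+U_i$, with operator $\mathcal L_i$. Since $\mathbb E_iU_i'=g_i$, the Neumann problem $\mathcal L_if_i=U_i'-g_i$ has a smooth solution. Put $\xi_i=\nabla f_i$, so that for every smooth $\chi$,

$$\mathbb E_i\langle\xi_i|\nabla\chi\rangle=-\mathbb E_i[(U_i'-g_i)\chi].\tag{4}$$

The corresponding measure $\nu_i$ is nonnegative, because $V$ and $\mathcal X$ are convex. Define

$$E_i=\int k_i\rho\,d\nu_i\ \ge\ \mathbb E_i\big[\|\nabla^2f_i\|^2_{\rm HS}+\sigma(\cdot,\xi_i)\big].\tag{5}$$

Lemma 4.1 gives $m_i''=\mu_i(g_i^2-E_i)$. These numbers sum to zero, since $\sum_im_i(s)=1$. ∎

So the total remainder is exactly $\|g\|_\mu^2$. The key step is to glue the fields $\xi_i$ into a single field, along which the $U_j$ move slowly in mean square.

**Lemma 4.2.** *Let $\xi=\sum_i\pi_i\xi_i$, $\bar g=\sum_i\pi_ig_i$ and $a_j=U_j'+\langle\xi|\nabla U_j\rangle$. Then $\sum_j\pi_ja_j=0$ and*

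$$\int\bar g^2\,d\rho\le\|g\|_\mu^2,\qquad\int\sum_j\pi_ja_j^2\,d\rho\le\|g\|_\mu^2.\tag{6}$$

*For every smooth function $F$ of $(U_1,\dots,U_N)$,*

$$\Big(\int F\,d\rho\Big)'=\int\Big(\sum_ja_j\,\partial_jF-\bar gF\Big)d\rho.\tag{7}$$

*If in addition $F$ is positive and log-concave as a function of $(x,s)$, then*

$$\Big(\int F\,d\rho\Big)''\le\int F\Big(\sum_ja_j\,\partial_j\log F-\bar g\Big)^2d\rho.\tag{8}$$

*Proof.* Differentiating $\sum_j\pi_j=1$ in the direction $(\xi,1)$ gives $\sum_j\pi_ja_j=0$. The first bound in (6) is Jensen's inequality. For the second, convexity of $\sigma(x,\cdot)$ gives

$$\sum_j\pi_ja_j^2=\sigma(x,\xi)\le\sum_i\pi_i\,\sigma(x,\xi_i).$$

By (5), the integral of the right side is at most $\sum_i\mu_iE_i=\|g\|^2_\mu$.

Multiply (4) by $\mu_i$ and sum over $i$. As $\sum_i\pi_iU_i'=0$, we get $\int\langle\xi|\nabla\chi\rangle\,d\rho=\int\bar g\chi\,d\rho$. The choice $\chi=F$ gives (7).

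Finally, if $F$ is log-concave, then $Z(s)=\int F\,d\rho$ is log-concave by Prékopa's theorem. Thus $Z''\le Z'^2/Z$, and (8) follows from (7) and the Cauchy–Schwarz inequality. ∎

We will also use the concentration of information of Fradelizi, Madiman and Wang (2016). For a log-concave probability density $p$ on $\mathbb R^d$, with entropy $\eta=-\int p\log p$,

$$\int e^{\tau(-\log p-\eta)}p\le e^{-d(\tau+\log(1-\tau))}\le e^{d\tau^2}\qquad\text{for }|\tau|\le\tfrac12.\tag{9}$$

**Lemma 4.3.** *Make one of the following two choices:*

- *(a) $W_i=-\log k_i$ and $\kappa=\ell$;*
- *(b) $W_i=-\log(k_i\rho)-\eta_i$ and $\kappa=\sqrt d$, where $\eta_i$ is the entropy of $k_i\rho$.*

*Let $T_i=\mathbb E_i[U_i'W_i]$. There is $B\in\mathbb R_+^N$ with $\|B\|_\mu\le3\|g\|_\mu$ such that $|T_i|\le4\kappa B_i$ for all $i$. Moreover, if $U_i'\le0$ on $\mathcal X$, then*

$$|T_i|\le4\kappa\,|g_i|\log\frac{B_i}{|g_i|},\tag{10}$$

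*where the right side is read as $0$ if $g_i=0$.*

*Proof.* It suffices to find such a $B$ with

$$\big|\mathbb E_i[U_i'e^{zW_i}]\big|\le B_i\qquad\text{for all complex }|z|\le\frac1{4\kappa}.$$

Indeed, Cauchy's estimate at $z=0$ then gives $|T_i|\le4\kappa B_i$. Jensen's inequality for the probability measure proportional to $|U_i'|k_i\rho$, with $z=\pm1/(4\kappa)$, gives (10). Note that $|1-z|\ge3/4$ on this disc.

*Case (a).* Formula (7) with $F=\pi_ik_i^{-z}$ gives

$$\mathbb E_i[U_i'e^{zW_i}]=\mathbb E_i\Big[e^{zW_i}\Big(a_i+\frac{\bar g}{1-z}\Big)\Big].$$

We have $\mathbb E_i|e^{zW_i}|^2=\int k_i^{1-2\operatorname{Re}z}d\rho\le e^{1/2}$. This follows from Jensen's inequality if $\operatorname{Re}z\ge0$, and from $k_i\le\mathcal N$ otherwise. Take

$$B_i=e^{1/4}\Big((\mathbb E_ia_i^2)^{1/2}+\tfrac43(\mathbb E_i\bar g^2)^{1/2}\Big).$$

By (6), $\|B\|_\mu\le\frac73e^{1/4}\|g\|_\mu\le3\|g\|_\mu$.

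*Case (b).* The equation for $f_i$ reads $\langle\xi_i|\nabla W_i\rangle=\Delta f_i-(U_i'-g_i)$. So (4) with $\chi=e^{zW_i}$ gives

$$\mathbb E_i[U_i'e^{zW_i}]=\mathbb E_i\Big[e^{zW_i}\Big(g_i-\frac z{1-z}\Delta f_i\Big)\Big].$$

By (5), $\mathbb E_i(\Delta f_i)^2\le dE_i$. By (9) applied to the log-concave density $k_i\rho$, $\mathbb E_i|e^{zW_i}|^2\le e^{1/4}$. Take $B_i=e^{1/8}(|g_i|+\frac13\sqrt{E_i})$, so that $\|B\|_\mu\le\frac43e^{1/8}\|g\|_\mu$. ∎

## 5 Bounding $\mathcal I''$

We prove Theorem 3.3, treating the two signs separately.

**Upper bound.** We write $\mathcal I$, up to constants, as a mixture of integrals of log-concave functions. For $t>0$, let

$$q_i=\frac{tk_i}{1+tk_i},\qquad I_t(s)=\sum_i\int\pi_iq_i\,d\rho.$$

Since $\log k=\int_0^\infty\big(\frac k{1+tk}-\frac1{1+t}\big)dt$, we have

$$\mathcal I''=\int_0^\infty I_t''\,\frac{dt}t.$$

Differentiation under the integral is allowed because the $k_i$ are smooth and bounded away from zero near $s=0$.

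The functions $\pi_i$, $q_i$ and $\pi_j(1-q_i)$ are log-concave in $(x,s)$. Indeed, each is the exponential of an affine function divided by a sum of such exponentials.

For $t\le1$, apply (8) to $F=\pi_iq_i$. Using $q_i\le\min(1,t\mathcal N)$ and (6),

$$I_t''\le\sum_i\int\pi_iq_i\big(\bar g+(2-q_i)a_i\big)^2d\rho\le9\min(1,t\mathcal N)\,\|g\|_\mu^2.$$

This range contributes at most $9\ell\|g\|^2_\mu$ to $\mathcal I''$.

For $t\ge1$, use $\pi_i(1-q_i)=\mu_iq_i/t$ to write

$$I_t=1-\frac1t+\frac1t\sum_{i,j}\mu_i\int\pi_j(1-q_i)\,d\rho.$$

Apply (8) to $F=\pi_j(1-q_i)$. By (6) and $\sum_j\pi_ja_j=0$,

$$I_t''\le\frac1t\sum_{i,j}\mu_i\int\pi_j(\bar g+a_j-q_ia_i)^2\,d\rho\le\frac1t\Big(4\|g\|_\mu^2+2\sum_i\mu_i\int q_i^2a_i^2\,d\rho\Big).$$

Since $\int_0^\infty q_i^2\,t^{-2}dt=k_i$, this range contributes at most $6\|g\|_\mu^2$. Hence $\mathcal I''\le15\ell\|g\|^2_\mu$.

**Lower bound.** Apply Lemma 4.1 with $e^{-\Psi}=\rho\,\pi_ik_i^z$, for real $z$, and with $f=f_i$. Writing $\alpha_i=U_i'+\langle\xi_i|\nabla U_i\rangle$, we have

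$$\mathcal Lf_i-\Psi'=-g_i-z\alpha_i,\qquad\nu=\nu_i+z\,\sigma(x,\xi_i)\,dx.$$

Differentiating the resulting identity in $z$ at $z=0$ gives

$$\frac1{\mu_i}\Big(\int\pi_i\log k_i\,d\rho\Big)''=g_i^2\,\mathbb E_i\log k_i+2g_i\,\mathbb E_i\alpha_i-\int k_i\rho\log k_i\,d\nu_i-\mathbb E_i\,\sigma(\cdot,\xi_i).$$

By (5) and $\log k_i\le\ell-1$, the last two terms sum to at least $-\ell E_i$.

Let $T_i$ be as in case (a) of Lemma 4.3. Formula (4) with $\chi=-\log k_i$ gives $\mathbb E_i\alpha_i=g_i-T_i-g_i\mathbb E_i\log k_i$. So the first two terms sum to at least $-\ell g_i^2-2|g_iT_i|$.

Multiply by $\mu_i$, sum over $i$, and use $\|T\|_\mu\le12\ell\|g\|_\mu$. This gives $\mathcal I''\ge-26\ell\|g\|_\mu^2$. ∎

## 6 Bounding the Oscillation of $\beta$

We prove Theorem 3.4. Identity (2) and Lemma 4.3 control $\beta$ in $L^2(\mu)$. To reach the maximum norm, we spread a Dirac mass through a sequence of obstacle problems. The use of an obstacle problem in place of a Calderón–Zygmund decomposition is borrowed from Ouyang, Spector and Stockdale (2026); see Wang (2026) for graphs. Our operator $v\mapsto T$ is not local, and we pay for its tail with a decrease of entropy.

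Choose the case of Lemma 4.3 with the smaller $\kappa$, and set $\eta=0$ in case (a). Since $\sum_i\pi_iU_i'=0$, identity (2) becomes

$$\langle\beta-\eta\,|Lv\rangle_\mu=\sum_i\mu_iT_i.\tag{11}$$

In case (b), $\eta_i=\mathbb E_iV-\mathbb E_i\log k_i$, with $0\le\mathbb E_i\log k_i\le\ell$. Jensen's inequality, $k_i\le\mathcal N$, and (9) for $\rho$ with $\tau=\pm1/(2\sqrt d)$ give $|\mathbb E_iV-\int V\,d\rho|\le2\sqrt d\,\ell$. So in both cases

$$\operatorname{osc}\eta\le5\kappa\ell.\tag{12}$$

Call $p\in\mathbb R_+^N$ a *density* if $\sum_i\mu_ip_i=1$, and put $\operatorname{Ent}p=\sum_i\mu_ip_i\log p_i\ge0$.

**Lemma 6.1.** *Let $R>1$ and let $p\le2R$ be a density. There is a density $\tilde p\le R$ with*

$$|\langle\beta-\eta\,|\,p-\tilde p\rangle_\mu|\le4\kappa\,(16+\operatorname{Ent}p-\operatorname{Ent}\tilde p).$$

*Proof.* Let $v$ minimize $\frac12\langle v|Lv\rangle_\mu+\langle R-p|v\rangle_\mu$ over $v\ge0$. This functional is coercive on $\{v\ge0\}$, because $L$ is positive definite on $L^2_0(\mu)$ and $R>1$.

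Put $g=Lv$, $\tilde p=p-g$ and $A=\{i:v_i>0\}$. The optimality conditions say that $\tilde p\le R$, with equality on $A$. For $i\notin A$ we have $U_i'\le0$, so $b_i:=-g_i=\tilde p_i-p_i\ge0$. Hence $\tilde p$ is a density, and

$$\mu(A)\le1/R,\qquad\|g\|_\mu^2\le\|p\|_\mu^2+\|\tilde p\|_\mu^2\le3R.$$

We bound the right side of (11). On $A$, Lemma 4.3 gives

$$\frac1{4\kappa}\sum_{i\in A}\mu_i|T_i|\le\mu(A)^{1/2}\|B\|_\mu\le\sqrt{27}<6.$$

Outside $A$, the indices with $b_i=0$ contribute nothing. For the others, (10) gives

$$\frac{|T_i|}{4\kappa}\le b_i\log\frac{B_i}R+b_i\log\frac{\tilde p_i}{b_i}+b_i\log\frac R{\tilde p_i}\le\frac{b_iB_i}R+p_i+b_i\log\frac R{\tilde p_i}.$$

Summed against $\mu$, the first term is at most $3\|g\|_\mu^2/R\le9$ and the second is at most $1$. For the third, use convexity of $r\mapsto r\log r$ and the equality of masses:

$$\operatorname{Ent}p-\operatorname{Ent}\tilde p\ge\sum_{i:\,p_i\ne\tilde p_i}\mu_i(p_i-\tilde p_i)\log\frac{\tilde p_i}R=\sum_{i\notin A,\ b_i>0}\mu_ib_i\log\frac R{\tilde p_i}.$$

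Adding these bounds proves the lemma. ∎

*Proof of Theorem 3.4.* Fix an index $j$ and apply (2) with $v=\varepsilon\mathbb 1_{\{j\}}/\mu_j$. Then $Lv=\mathbb 1_{\{j\}}/\mu_j-p$, where $p_i=\int k_ik_j\,d\rho$ is a density bounded by $\mathcal N$. We obtain

$$\beta_j-\langle\beta|p\rangle_\mu=\mathbb E_j\Big[\sum_i\pi_i\log k_i\Big]-\mathbb E_j\log k_j.$$

Both expectations lie in $[0,\log\mathcal N]$, so the left side is at most $\ell$ in absolute value.

Let $n\ge1$ be the least integer with $\mathcal N\le2^n$. Apply Lemma 6.1 $n-1$ times, with $R=2^{n-1},\dots,2$. This leads from $p$ to a density $p^*\le2$, and the entropy terms telescope to at most $\operatorname{Ent}p\le\log\mathcal N$.

Since $\|p^*-1\|_\mu\le1$, identity (11) and Lemma 4.3 with $Lv=p^*-1$ give $|\langle\beta-\eta|p^*-1\rangle_\mu|\le12\kappa$. Altogether,

$$|\langle\beta-\eta\,|\,p-1\rangle_\mu|\le4\kappa\,(16\log_2\mathcal N+\log\mathcal N+3)\le100\,\kappa\ell.$$

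With (12), we get $|\beta_j-\langle\beta|1\rangle_\mu|\le106\,\kappa\ell$ for every $j$. ∎

## 7 An Illustration: Many Cells Meeting at a Corner

We prove Theorem 2.4. It suffices to treat $d=2$, and then multiply the source domain by a cube. Throughout, $N$ is large, $\varepsilon\le N^{-12}$, and implied constants are absolute.

Let $\rho$ be uniform on the triangle $\{|x_1|\le x_2\le1\}$, which has area 1. Put

$$h=\frac1{N-1},\qquad u_i=-\frac12+(i-1)h,\qquad y_i=\Big(u_i,-\frac{u_i^2}2\Big),\qquad b_j=\frac{u_j+u_{j+1}}2.$$

The Laguerre cells of the potential $0$ are the sectors cut out by the rays $x_1=b_jx_2$. Let $\mu_i$ be their areas, so that $\psi^0=0$. Then $\mu_1=\mu_N\ge1/4$, and the other weights equal $h/2$.

**Step 1: $\operatorname{osc}\psi^\varepsilon\le\varepsilon$.** Let $\delta_j=(\psi^\varepsilon_{j+1}-\psi^\varepsilon_j)/h$. Integrating Theorem 3.4 in $\varepsilon$ gives $\delta_j=O(\varepsilon N\log N)$. Put

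$$r_j(x)=\log\frac{\pi_{j+1}}{\pi_j}=\frac h\varepsilon\,(x_1-b_jx_2-\delta_j).$$

For $x_2\ge\varepsilon^{3/4}$, we have

$$r_j-r_{j+1}\ge\tfrac12h^2\varepsilon^{-1/4}\ge2\tau,\qquad\text{where }\tau=\tfrac14\varepsilon^{-1/12}.$$

If $|r_j|\le\tau$, this forces $\pi_i\le e^{-\tau}$ for $i\notin\{j,j+1\}$. If $r_j>\tau$, the same bound holds for all $i\le j$. If $r_j<-\tau$, it holds for all $i>j$. In each case,

$$\sum_{i>j}\pi_i=\frac1{1+e^{-r_j}}+O(Ne^{-\tau}).$$

The zero of $r_j$ on the segment $|x_1|\le x_2$ is at distance at least $x_2/4$ from both ends. By the symmetry of the logistic function,

$$\int_{-x_2}^{x_2}\sum_{i>j}\pi_i\,dx_1=(1-b_j)x_2-\delta_j+O(\varepsilon^2).$$

Integrate in $x_2$ and compare with $\sum_{i>j}\mu_i=(1-b_j)/2$. The omitted region $\{x_2<\varepsilon^{3/4}\}$ has area $\varepsilon^{3/2}$, so $\delta_j=O(\varepsilon^{3/2})$. Since $\operatorname{osc}\psi^\varepsilon\le\max_j|\delta_j|$, the claim follows.

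**Step 2: a test vector.** Take $v_i=u_i$. Then $\pi_iU_i'=\partial_{x_1}\pi_i$, so

$$(H^\varepsilon v)_i=\int_0^1\big(\pi_i(t,t)-\pi_i(-t,t)\big)\,dt.\tag{13}$$

On the right edge of the triangle, $\pi_i(t,t)=e^{-(t\gamma_i+\psi^\varepsilon_i)/\varepsilon}/Z(t)$. Here $Z(t)$ is the normalizing sum, and

$$\gamma_i=(u_N-u_i)\Big(1-\frac{u_N+u_i}2\Big)\in\Big[\frac{u_N-u_i}2,\ u_N-u_i\Big].$$

For $i<N$, Step 1 gives $\int_0^1\pi_i(t,t)\,dt\le e\,\varepsilon/\gamma_i=O(N\varepsilon)$. The left edge is symmetric. Letting $\varepsilon\to0$ in (13) therefore shows that $H^0v=\mathbb 1_{\{N\}}-\mathbb 1_{\{1\}}$, and

$$\|L^0v\|_\mu^2\le8,\qquad\|L^\varepsilon v-L^0v\|_\mu=O(N^3\varepsilon).$$

By (13), symmetry and Step 1,

$$\begin{aligned}\langle v|(H^0-H^\varepsilon)v\rangle&=2\int_0^1\sum_i(u_N-u_i)\,\pi_i(t,t)\,dt\\&\ge2\int_0^1\sum_i\gamma_i\,\pi_i(t,t)\,dt=2\varepsilon\log\frac{Z(0)}{Z(1)}\ge2\varepsilon(\log N-2).\end{aligned}$$

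The left side equals $\langle L^\varepsilon v|(G^\varepsilon-G^0)L^0v\rangle_\mu$, which is at most $9\|G^\varepsilon-G^0\|_{\rm op}$. For large $N$, this proves the theorem. ∎

## A Appendix

### A.1 Reduction to Regular Sources

Exhaust the interior of $\mathcal X$ by smooth convex bodies $\mathcal X_n$. Mollify $V$ so that the error on $\mathcal X_n$ is at most $1/n$, restrict to $\mathcal X_n$, and normalize. This gives regular densities $\rho_n$ with $\int(1+\|x\|)|\rho_n-\rho|\to0$.

Fix $\varepsilon>0$. The functionals $\mathcal K_n^\varepsilon$ converge locally uniformly in $\psi$. So do their derivatives of any order in $\psi$ and of order at most one in $\varepsilon$, since these have bounded integrands. The limit Hessian is invertible on $(\mathbb 1_N)^\perp$. Hence $\psi_n^\varepsilon$, $\dot\psi_n^\varepsilon$ and $\dot G_n^\varepsilon$ converge to $\psi^\varepsilon$, $\dot\psi^\varepsilon$ and $\dot G^\varepsilon$.

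The functions $k_i$ converge uniformly and $\mathcal X_n\subset\mathcal X$, so $\limsup_n\ell_{\varepsilon,n}\le\ell_\varepsilon$. Theorems 2.1 and 3.4 therefore hold under Assumption 1 alone.

### A.2 Continuity at $\varepsilon=0$

We have $0\le\mathcal K^\varepsilon-\mathcal K^0\le\varepsilon\log N$, so $\psi^\varepsilon\to\psi^0$ by convexity and uniqueness. We show that $c^\varepsilon_{ij}\to c^0_{ij}$, which implies $G^\varepsilon\to G^0$.

Let $\phi_i(x)=\langle x|y_i\rangle-\psi_i^0$, $\Sigma=\{\phi_i=\phi_j\}$ and $n=(y_i-y_j)/\|y_i-y_j\|^2$. Write $x=z+(\varepsilon t+o_\varepsilon)n$ with $z\in\Sigma$, where the number $o_\varepsilon\to0$ is chosen so that $\pi_i/\pi_j=e^t$. Then

$$c^\varepsilon_{ij}=\frac1{\|y_i-y_j\|}\int_\Sigma\int_{\mathbb R}(\pi_i+\pi_j)^2(x)\,\rho(x)\,\frac{e^t}{(1+e^t)^2}\,dt\,dz.$$

All cells have positive mass, which has two consequences. First, $\Sigma$ meets the interior of $\mathcal X$, so $\rho$ is continuous at almost every point of $\Sigma$. Second, no third function $\phi_r$ coincides with $\phi_i$ on $\Sigma$. Otherwise one of the three functions would be a strict convex combination of the other two, and its cell would be negligible.

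It follows that $\pi_i+\pi_j\to\mathbb 1_{\mathrm{Lag}_i\cap\mathrm{Lag}_j}(z)$ for almost every $z$ and every $t$. A log-concave density satisfies $\rho(x)\le Ce^{-c\|x\|}$, so dominated convergence applies.

### A.3 Proof of Theorem 2.3

**Finite targets.** The function $\log k_i$ is $\operatorname{diam}(\mathcal Y)/\varepsilon$-Lipschitz. Let $x_0$ maximize it on $\mathcal X$, and let $r=(1+D/\varepsilon)^{-1}$. On the set $x_0+r(\mathcal X-x_0)$, whose mass is at least $r^dm_\rho/M_\rho$, we have $k_i\ge k_i(x_0)/e$. Since $\int k_i\,d\rho=1$,

$$\ell_\varepsilon\le2+\log(M_\rho/m_\rho)+d\log(1+D/\varepsilon).$$

Also $\int_0^\varepsilon\log(1+D/t)\,dt\le\varepsilon(1+\log(1+D/\varepsilon))$. Integrating Theorem 2.1 gives

$$\|G^\varepsilon-G^{\varepsilon'}\|_{\rm op}\le\omega(\varepsilon)\qquad\text{for }0\le\varepsilon'\le\varepsilon.\tag{14}$$

**General targets.** Fix $\varepsilon>0$. The density $k(\cdot,y)$ is proportional to $e^{(\langle\cdot|y\rangle-\varphi)/\varepsilon}$, where the entropic potential $\varphi$ has gradient in the convex hull of $\mathcal Y$. Thus $k\ge e^{-D/\varepsilon}$. The kernel of $P^\varepsilon$ obeys the same lower bound, so $\|G^\varepsilon\|_{\rm op}\le\varepsilon e^{D/\varepsilon}$. By the Arzelà–Ascoli theorem and the uniqueness of entropic potentials, weak convergence of targets implies uniform convergence of $k$ on $\mathcal X\times\mathcal Y$.

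Take finite partitions of $\mathcal Y$ with mesh tending to zero, and let $\mu^n$ collapse each piece to one of its points. Identify $L^2(\mu^n)$ with the piecewise constant functions in $L^2(\mu)$. Extend $P_n^\varepsilon$ by zero on the orthogonal complement. There $G_n^\varepsilon=\varepsilon\,\mathrm{Id}$, so (14) still holds.

The kernels converge uniformly, so $G_n^\varepsilon\to G^\varepsilon$ in norm for each $\varepsilon>0$. Hence (14) holds for $\mu$ when $\varepsilon'>0$. It follows that $G^\varepsilon$ has a norm limit $G^0$ obeying the stated bound. This limit is compact, because each $G^\varepsilon-\varepsilon\,\mathrm{Id}=P^\varepsilon G^\varepsilon$ is compact.

**Second derivative of the cost.** Let $\mu_t=(1+tg)\mu$ and $g_t=g/(1+tg)$. Put $Q^\varepsilon(t)=\langle g_t|G^\varepsilon_{\mu_t}g_t\rangle_{\mu_t}$. For $\varepsilon>0$ this is continuous in $t$, by continuity of the kernels. The bound just proved shows that $Q^\varepsilon\to Q^0$ locally uniformly, so $Q^0$ is continuous.

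For a finite target and $\varepsilon>0$, differentiating the first-order condition gives

$$\frac{d^2}{dt^2}\min_\psi\big(\mathcal K^\varepsilon(\psi)+\langle\psi|\mu_t\rangle\big)=-Q^\varepsilon(t).$$

At $\varepsilon=0$, the minimum differs from $-\frac12\mathrm W_2^2(\rho,\mu_t)$ by an affine function of $t$. Letting $\varepsilon\to0$ yields

$$\frac{d^2}{dt^2}\mathrm W_2^2(\rho,\mu_t)=2Q^0(t).\tag{15}$$

For a general target, apply (15) to $\mu^n$ and to the piecewise averages $g^n$ of $g$. These are bounded by $\|g\|_\infty$ and converge to $g$ in $L^2(\mu)$. For $\varepsilon>0$, the functions $Q_n^\varepsilon$ converge to $Q^\varepsilon$ pointwise and locally boundedly. By (14), the same holds for $\varepsilon=0$. The costs converge as well, so (15) passes to the limit in the sense of distributions. Since $Q^0$ is continuous, it holds classically. ∎
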